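\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{From Tours to Towers:\\ The Optimal Cost of Unbiased Markov Chain Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of removing the bias from black-box Markov Chain Monte Carlo (MCMC). Consider chains with mixing time at most $\tau$ and stationary probabilities at least $2^{-n}$. An exactly unbiased, unit-variance estimate of a bounded stationary expectation takes $\Theta(\tau(\log^* n)^2)$ expected steps in the worst case, where $\log^*$ is the iterated logarithm. Our estimator needs no model-specific coupling, and it keeps its unbiasedness and its expected cost even if $\tau$ is guessed wrongly. The lower bound holds for reversible chains. If the chain cannot be restarted, the optimal cost is $\Theta(\tau\log^2 n)$. If a moment of order $p>2$ must be bounded, it is $\tau n^{(p-2)/(2p-2)}$ up to a logarithmic factor. For Restricted Boltzmann Machines (RBMs), we obtain unbiased likelihood gradients at almost the cost of running the Gibbs sampler until it mixes.
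\end{abstract}

\section{Introduction}
An RBM gives a visible vector $\bv\in\{0,1\}^{n_V}$ and a hidden vector $\bh\in\{0,1\}^{n_H}$ the probability
\[
p(\bv,\bh;\bW)=\frac{\exp(\bv^{\mathsf T}\bW'\bh+\mathbf b^{\mathsf T}\bv+\mathbf a^{\mathsf T}\bh)}{Z(\bW)},
\qquad \bW=(\bW',\mathbf b,\mathbf a).
\]
Its likelihood gradient contains an expectation under $p$. Contrastive Divergence (CD-$K$) estimates this expectation with $K$ Gibbs steps from a training example~\cite{Hinton}. The estimate has a bias that averaging over runs cannot reduce.

Savarese, Kakodkar and Ribeiro~\cite{SKR} proposed trading this bias for a random running time. Their Markov Chain Las Vegas (MCLV) method runs tours that start and end in a stopping set $\cS$ built from the data, and it estimates the direction of the gradient without bias. By Kac's formula, a tour lasts $1/p(\cS;\bW)$ steps on average. This can be exponential for the easiest of chains. At $\bW=0$ the Gibbs sampler mixes in one step, yet a stopping set with $N$ hidden states gives tours of mean length $2^{n_H}/N$.

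Later unbiased methods pay instead for the meeting time of a coupling~\cite{GR,JOA,Qiu}, which can also be much longer than the mixing time. The generic reduction to perfect sampling pays the mixing time multiplied by the dimension, and needs a correct mixing bound~\cite{GLMP}. This leaves the question behind MCLV: \emph{how much more than the mixing time must an unbiased estimate cost?}

\paragraph{A tower of restarts.}
Measure time in mixing times. An average over a run of length $t$, taken after an equally long burn-in, has variance $O(1/t)$ and bias $O(2^{-t})$. Many restarted runs of length $t$ therefore predict one run of length $2^t$ to within its own noise. Their difference is small enough to be computed only with probability $2^{-t}$. Repeating this gives run lengths $1,2,4,16,65536,\ldots$, each adding a constant to the expected cost and to the variance. After about $\log^* n$ lengths the bias is exponentially small, and a very rare final correction removes it. We prove that this tower cannot be avoided: there are rapidly mixing chains that hide a separate bias at each of $\Omega(\log^* n)$ time scales.

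\paragraph{Contributions.}
{\bf (1)} We give an estimator that is unbiased on every finite ergodic chain. Its expected cost and its variance bound each exceed those of ordinary MCMC by an iterated logarithm (Theorem~\ref{t:tower}). For RBMs it estimates the gradient itself, including its length (Corollary~\ref{c:rbm}).
{\bf (2)} We prove a matching lower bound for all black-box algorithms (Theorem~\ref{t:opt}(a)).
{\bf (3)} We find the optimal cost when restarts are forbidden, and the optimal exponent when a higher moment must be bounded (Theorem~\ref{t:opt}(b) and (c)).

\section{Tower Estimation with Statistical Guarantees}
Lemma~\ref{l:window} controls ordinary MCMC averages. Lemmas~\ref{l:couple} and~\ref{l:close} give an exact but expensive correction of their bias. Theorem~\ref{t:tower} joins these through a tower of restarts, and Theorem~\ref{t:opt} shows that the result is optimal. The proofs are collected in the appendix.

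\paragraph{Preliminaries.}
Let $P$ be an ergodic (irreducible and aperiodic) chain on a set $\Omega$ of at most $M=2^n$ states, $n\ge1$. Let $\pi$ be its stationary distribution and $x_0$ a starting state. We estimate $\pi f=\sum_x\pi(x)f(x)$, where $f$ takes values in a Euclidean unit ball. We write $\|Y\|_p=(\EE\|Y\|^p)^{1/p}$ and $\Var Y=\EE\|Y-\EE Y\|^2$.

Let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}$ and $\tmix=\min\{t\ge1:d(t)\le1/4\}$. The function $d$ is nonincreasing and satisfies $d(t)\le2^{-\lfloor t/\tmix\rfloor}$~\cite[Chapter~4]{LP}. The iterated logarithm $\log^*x$ is the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$.

\begin{lemma}[Window averages]\label{l:window}
For a run $(X_t)$ from $x_0$, let
\[
A(T)=\frac1T\sum_{t=T}^{2T-1}f(X_t),\qquad \mu(T)=\EE A(T).
\]
Then $\|\mu(T)-\pi f\|\le2^{1-\lfloor T/\tmix\rfloor}$ and $\EE\|A(T)-\pi f\|^2\le16\,\tmix/T$. If $f$ is scalar and $\tmix=1$, then $\|A(T)-\pi f\|_p=O_p(T^{-1/2})$ for every finite $p\ge2$.
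\end{lemma}

\subsection{Tower Estimator}
Fix an integer $K\ge1$. As in CD-$K$, it is the user's guess at a sufficient run length.

\begin{definition}[Batch coupling]
From a pair of states $x\ne x'$, draw $m=16M$ independent samples $y_1,\ldots,y_m$ from $P^K(x,\cdot)$, and $m$ independent samples $y'_1,\ldots,y'_m$ from $P^K(x',\cdot)$. Choose a permutation $\varsigma$ that maximizes the number of $i$ with $y_i=y'_{\varsigma(i)}$. Move to $(y_i,y'_{\varsigma(i)})$ for a uniformly random $i$. From a pair $x=x'$, move both coordinates to one sample from $P^K(x,\cdot)$.
\end{definition}

\begin{lemma}[Meeting times]\label{l:couple}
Each coordinate of the batch coupling moves according to $P^K$. For every $K$, the meeting time $\sigma$ has a geometrically decaying tail. If $K\ge\tmix$, then $\PP(\sigma>j)\le(3/4)^j$ from every starting pair.
\end{lemma}

\begin{lemma}[Closing correction]\label{l:close}
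Given an integer $t\ge1$, draw $J$ uniformly from $\{Kt,\ldots,2Kt-1\}$ and write $J=aK+r$ with $0\le r<K$. Run the batch coupling $(U_j,U'_j)$ from $U_0\sim P^r(x_0,\cdot)$ and $U'_0\sim P^{r+K}(x_0,\cdot)$. Independently draw $G$ with $\PP(G\ge i)=i^{-2}$ for $i\ge1$, and set
\[
D_*(t)=\sum_{i=1}^G i^2\big(f(U'_{a+i-1})-f(U_{a+i-1})\big).
\]
Then $D_*(t)$ has mean $\pi f-\mu(Kt)$, has finite moments of all orders, and takes at most $67MKt$ steps in expectation. If $K\ge\tmix$, then $\|D_*(t)\|_p=O_p((3/4)^{t/p})$.
\end{lemma}

Now take integers $t_0<\cdots<t_L$ and probabilities $q_1,\ldots,q_L,q_*$. The $k$-th \emph{restart correction} compares one long run with many short runs, all independent and started at $x_0$:
\[
D_k=A(Kt_k)-\frac1{r_k}\sum_{i=1}^{r_k}A^{(i)}(Kt_{k-1}),\qquad r_k=\lceil t_k/t_{k-1}\rceil .
\]
Toss independent coins $I_k\sim\mathrm{Bernoulli}(q_k)$ and $I_*\sim\mathrm{Bernoulli}(q_*)$, and return
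\begin{equation}\label{e:Y}
Y=A(Kt_0)+\sum_{k=1}^L\frac{I_k}{q_k}D_k+\frac{I_*}{q_*}D_*(t_L).
\end{equation}
The terms use independent runs, and a term is computed only if its coin equals $1$.

\begin{theorem}[Tower estimator]\label{t:tower}
Let $t_*=4(n+\lceil\log_2K\rceil)$ and $L=\log^*t_*$. In eq.~\eqref{e:Y} take
\[
t_0=1,\qquad t_k=\min\{2^{t_{k-1}},t_*\},\qquad q_k=1/t_k,\qquad q_*=1/(Mt_*).
\]
For every ergodic chain on at most $2^n$ states, every $x_0$ and every $K$, the estimator satisfies $\EE Y=\pi f$, has finite variance, and takes at most $(6L+69)K$ steps in expectation. If $K\ge\tmix$, then
\[
\Var Y=O(L\,\tmix/K),
\]
with an absolute implied constant.
\end{theorem}

A poor guess of $K$ thus affects only the variance guarantee. The estimator uses the chain only by simulating steps and comparing states. It does not need reversibility or the values of $\pi$ and $P$.

\subsection{Optimality}
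The next definition allows restarts, tours, branching, common random numbers, and couplings that read transition probabilities between visited states.

\begin{definition}[Black-box algorithms]\label{d:model}
An \emph{instance} consists of $\Omega\subseteq\{0,1\}^n$, a state $x_0$, a function $f:\Omega\to[-1,1]$, and an update rule $\phi:\Omega\times\cU\to\Omega$ with a finite seed set $\cU$. The row $P(x,\cdot)$ is the law of $\phi(x,u)$ for uniform $u$. The class $\cC(n,\tau)$ contains the ergodic instances with $\tmix\le\tau$ and $\min_x\pi(x)\ge2^{-n}$.

A randomized \emph{algorithm} is given $n,\tau,\cU$ and $x_0$. It may evaluate $\phi(x,u)$ at any state $x$ it has seen and any seed $u$ it chooses. Each new pair $(x,u)$ costs one step. For seen states $x\ne y$, the values $f(x)$, $\pi(x)$ and $P(x,y)$ are free. The algorithm halts almost surely, after $\xi$ steps, with an output $Y$. It is \emph{persistent} if each evaluation after the first is made at the state returned by the previous one.

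Let $B_p(n,\tau)$ be the infimum of the worst-case value of $\EE\xi$ on $\cC(n,\tau)$, over algorithms that satisfy
\[
\EE Y=\pi f\quad\text{and}\quad\|Y-\pi f\|_p\le1
\]
on every instance of the class. Let $B_p^{\mathrm{pers}}(n,\tau)$ be the same quantity for persistent algorithms.
\end{definition}

\begin{theorem}[Optimal cost of unbiasedness]\label{t:opt}
Uniformly in integers $\tau\ge2$, as $n\to\infty$:
\begin{enumerate}
\item[(a)] $B_2(n,\tau)=\Theta\big(\tau(\log^*n)^2\big)$.
\item[(b)] $B_2^{\mathrm{pers}}(n,\tau)=\Theta\big(\tau\log^2n\big)$.
\item[(c)] For fixed $2<p<\infty$ and $\alpha=(p-2)/(2p-2)$,
\[
\Omega\big(\tau(n/\log n)^\alpha\big)\le B_p(n,\tau)\le O_p(\tau n^\alpha).
\]
The lower bound also holds for $p=\infty$, with $\alpha=1/2$.
\end{enumerate}
The lower bounds hold even if $P$ is symmetric, so that $\pi$ is uniform, and even if a bias of $2^{-n}$ is allowed.
\end{theorem}

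By part (a), no function of the mixing time alone bounds the cost of an unbiased estimate with unit variance. The hard instances have $0\le f\le1$, so a perfect sample from $\pi$ meets the requirement with $p=\infty$ on them. By part (c), perfect sampling is therefore much more expensive than unbiased estimation.

\section{Training Restricted Boltzmann Machines}

\subsection{Unbiased Gradient Estimates}
Let $P$ be the Gibbs chain $\bh\to\bv\to\bh'$ on the $2^{n_H}$ hidden states. All its transition probabilities are positive. Append a coordinate equal to $1$ to $\bv$ and to $\bh$, and call the results $\tilde\bv$ and $\tilde\bh$. Put
\[
\beta=\sqrt{(n_V+1)(n_H+1)},\qquad f(\bh)=\EE_\bW[\tilde\bv\mid\bh]\,\tilde\bh^{\mathsf T}/\beta .
\]
Then $f$ has Frobenius norm at most $1$, and $\beta\,\pi f$ contains the negative statistics of all weights and biases. Theorem~\ref{t:tower} gives the following at once.

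\begin{corollary}[Unbiased RBM gradient]\label{c:rbm}
Let $\bv_1,\ldots,\bv_N$ be the training data. Let $Y$ be the tower estimator for this chain with $n=n_H$, started at any hidden state. For all $\bW$ and $K$,
\[
\frac1N\sum_{i=1}^N\tilde\bv_i\,\EE_\bW[\tilde\bh\mid\bv_i]^{\mathsf T}-\beta Y
\]
is an unbiased estimate of the gradient of the average log-likelihood (the corner entry is discarded). It takes $O(LK)$ Gibbs steps in expectation. If $K\ge\tmix$, its variance is $O(\beta^2L\,\tmix/K)$.
\end{corollary}

Here $L\le4$ whenever $n_H+\lceil\log_2K\rceil\le16384$.

\subsection{Correspondence with CD-$K$ and Persistent Chains}
The first term of eq.~\eqref{e:Y}, started from a training example, is an averaged form of CD-$K$. The restart corrections are differences of such estimates at different run lengths.

Persistent Contrastive Divergence~\cite{Tieleman} never restarts its chain, and a Las Vegas version of it was left as future work in~\cite{SKR}. Theorem~\ref{t:opt}(b) gives the optimal such estimator for one trajectory at fixed parameters. Comparing parts (a) and (b) measures what restarts are worth: they reduce the overhead from $\log^2n$ to $(\log^*n)^2$. The lower bounds concern general black-box chains. They do not restrict methods that exploit the weights of a particular RBM.

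\subsection{Computational Complexity}
A Gibbs step and an evaluation of $f$ take $O(n_Vn_H)$ operations. The batches can be matched by radix sorting, at $O(n_H)$ operations per sample. The negative statistics therefore take $O(LKn_Vn_H)$ expected time, against $O(Kn_Vn_H)$ for one CD-$K$ chain.

The closing correction needs exponential time and memory, on an event of probability below $2^{-n}$. If it is omitted, the number of steps is always $O(Kt_*)$, and for $K\ge\tmix$ the bias of $Y$ is at most $2^{1-t_*}$. This shortened estimator works on any state space, with $n$ as a free accuracy parameter. By the last sentence of Theorem~\ref{t:opt}, the tower is already necessary at that accuracy.

\section{Related Work}

\paragraph{Tours and couplings.}
The problem studied here comes from MCLV~\cite{SKR}. Glynn and Rhee~\cite{GR} and Jacob, O'Leary and Atchad\'e~\cite{JOA} remove bias with lagged coupled chains, and Lemma~\ref{l:close} uses their telescoping sum. Qiu, Zhang and Wang~\cite{Qiu} apply this approach to RBMs. Taniguchi et al.~\cite{Taniguchi} report long meeting times for Gibbs couplings in high dimension. Recent non-asymptotic efficiency bounds assume contractivity~\cite{Contractive}. In general, rapid mixing does not guarantee a fast one-step Markovian coupling~\cite{KR}. Matching two batches is the device used in minibatch optimal transport~\cite{Fatras}, and couplings built from samples alone are also studied in~\cite{Retained}. We claim no novelty for Lemma~\ref{l:couple}.

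\paragraph{Multilevel estimators.}
Computing corrections with small probability and reweighting them is standard~\cite{McLeish,RG}. Atchad\'e and Jacob~\cite{AJ} note that applying it directly to ergodic averages tends to give a large cost or a large variance. The estimator closest to ours is that of Dorfman and Levy~\cite{DL}. It doubles the averaging length along one trajectory and reaches bias $\varepsilon$, with factors of $\log(1/\varepsilon)$ in both cost and second moment. Our exponential jumps in length, made possible by restarts, replace these by iterated logarithms.

\paragraph{Las Vegas sampling.}
Propp and Wilson~\cite{PW} sample exactly from an unknown chain in time proportional to its mean hitting time, which is at least of order $|\Omega|$. G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP} need $O(\tau\log(|\Omega|/\min\pi))$ expected steps, given a correct mixing bound and the ability to compute the transition matrix. This is $O(\tau n)$ on $\cC(n,\tau)$. We take from them the idea of an exponentially expensive correction that is made exponentially rarely.

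\paragraph{Lower bound techniques.}
We use Assouad's hypercube argument~\cite{Yu}, a Hellinger bound on differences of means (see~\cite{DS}), and graphs sampled from a kernel~\cite{LS}. The new ingredient is a reversible chain that mixes in two steps and yet conceals a prescribed change of $\pi f$ until a prescribed time.

\section{Conclusions}
For black-box chains, exact unbiasedness with unit variance costs a factor $\Theta((\log^*n)^2)$ beyond the mixing time. The goal of MCLV can thus be met for every rapidly mixing RBM, however little probability the training data carry. The overhead rises to $\Theta(\log^2n)$ without restarts, and to a power of $n$ if a higher moment must be bounded. We have not optimized constants or run experiments.

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:window}}
Let $g=f-\pi f$. For all $x$ we have $\|g(x)\|\le2$ and $\|P^jg(x)\|\le2d(j)$, which gives the bias bound. It also gives $|\EE\langle g(X_t),g(X_{t+j})\rangle|\le4d(j)$. Since $\sum_{j\ge0}d(j)\le2\tmix$, expanding the square proves the second bound.

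For $\tmix=1$, consider the Doob martingale of $\sum_{t=T}^{2T-1}g(X_t)$ that reveals $X_T,\ldots,X_{2T-1}$ in order. Its initial value has absolute value at most $\sum_j2d(j)\le4$, and its $T$ increments have absolute value at most $8$. Azuma's inequality gives the last claim. \qed

\subsection{Proof of Lemma~\ref{l:couple}}
Given the batches, each of $i$ and $\varsigma(i)$ is uniform. This gives the marginal laws.

With positive probability both batches are constant, with any prescribed values in the supports of $P^K(x,\cdot)$ and $P^K(x',\cdot)$. By ergodicity, any two states have $P^K$-paths of equal length to a common state. The diagonal is therefore reachable from every pair. There are finitely many pairs, so $\sigma$ has a geometric tail.

The fraction of agreements under $\varsigma$ is one minus the total variation distance between the two empirical distributions. The empirical distribution of $m$ samples from a law $Q$ has expected distance from $Q$ at most
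\[
\tfrac12\sum_y\sqrt{Q(y)/m}\le\tfrac12\sqrt{M/m}=\tfrac18 .
\]
If $K\ge\tmix$, any two rows of $P^K$ are within distance $1/2$. Each move then meets with probability at least $1-\frac12-\frac18-\frac18=\frac14$. \qed

\subsection{Proof of Lemma~\ref{l:close}}
The $i$-th summand vanishes unless $\sigma>a+i-1\ge t+i-1$. By Minkowski's inequality,
\[
\|D_*(t)\|_p\le2\sum_{i\ge1}i^2\,\PP(\sigma>t+i-1)^{1/p}.
\]
Lemma~\ref{l:couple} now gives both moment claims and justifies taking expectations term by term:
\[
\EE[D_*(t)\mid J]=\sum_{j\ge a}\big(P^{r+(j+1)K}f-P^{r+jK}f\big)(x_0)=\pi f-P^Jf(x_0).
\]
Averaging over $J$ gives the mean. Initialization takes at most $3K$ steps. There are $a+G-1$ coupled moves, of at most $32MK$ steps each. Since $a\le2t-1$ and $\EE G<2$, the expected total is at most $3K+64MKt$. \qed

\subsection{Proof of Theorem~\ref{t:tower}}
By the definition of $L$, we have $t_L=t_*$. Since $\EE D_k=\mu(Kt_k)-\mu(Kt_{k-1})$, the means in eq.~\eqref{e:Y} telescope to $\pi f$. The variance is finite by Lemma~\ref{l:close}. The first term takes at most $2K$ steps, and $D_k$ takes at most $6Kt_k$. The expected total is at most $2K+6LK+67K$.

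Suppose $K\ge\tmix$, and let $c=\lfloor K/\tmix\rfloor\ge1$. For integers $t\ge1$ we have $\lfloor Kt/\tmix\rfloor\ge ct\ge t+c-1$. Also $2^{-c}\le\tmix/K$ and $t_k\le2^{t_{k-1}}$. Lemma~\ref{l:window} therefore gives
\[
\|\EE D_k\|\le8\cdot2^{-t_{k-1}}\frac{\tmix}{K}\le\frac{8\tmix}{Kt_k},
\qquad
\Var D_k\le\frac{16\tmix}{Kt_k}+\frac{16\tmix}{Kr_kt_{k-1}}\le\frac{32\tmix}{Kt_k}.
\]
Hence $\Var(I_kD_k/q_k)\le t_k\,\EE\|D_k\|^2\le96\tmix/K$. The first term of $Y$ has variance at most $16\tmix/K$. The last has variance
\[
O\big(Mt_*(3/4)^{t_*}\big)=O\big(M2^{-t_*/4}\big)=O(1/K).
\]
The terms are independent, so their variances add. \qed

\subsection{Proof of Theorem~\ref{t:opt}: Upper Bounds}
Replace $P$ by $P^\tau$, at a cost of $\tau$ steps per move. We may then take $\tmix=K=1$.

\paragraph{Part (a).}
Theorem~\ref{t:tower} gives expected cost and variance $O(\log^*n)$. Average $O(\log^*n)$ independent copies.

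\paragraph{Part (b).}
Take $t_0=\lceil C\log_2n\rceil$, $t_k=2^kt_0$ and $q_k=2^{-k}$. Let $L$ be the least index with $t_L\ge8n$, so $L=O(\log n)$. Toss the coins first. In eq.~\eqref{e:Y} use $D_k=A(t_k)-A(t_{k-1})$, with all windows read from one trajectory. The means still telescope. The terms other than the closing correction take $O(t_0L)$ expected steps, and their sum equals
\[
A(t_L)+\sum_{k=1}^L(I_k/q_k-1)D_k .
\]
These summands are uncorrelated, and $\EE D_k^2\le96/t_k$ by Lemma~\ref{l:window}. The variance of the sum is at most $16/t_L+96L/t_0$, which is at most $1/4$ for a large constant $C$.

To compute $D_*(t_L)$, continue the trajectory. Whenever a move from a state $x$ is required, wait for the next visit to $x$ and record the state that follows. By the strong Markov property, this is a fresh sample from $P(x,\cdot)$. For all $y$,
\[
P^{n+1}(y,x)\ge\pi(x)-d(n+1)\ge2^{-n-1},
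\]
so each simulated move takes $O(n2^n)$ expected steps. Take $q_*=1/(n4^nt_L)$. The closing term then has expected cost $O(1)$ and second moment $O(n4^nt_L(3/4)^{t_L})=o(1)$. The total cost is $O(\log^2n)$ and the variance is at most $1$.

\paragraph{Part (c).}
Use eq.~\eqref{e:Y} with
\[
L=1,\quad t_1=\lceil4pn\rceil,\quad t_0=\lceil\log_2t_1\rceil,\quad q_1=t_1^{-p/(2p-2)},\quad q_*=1/(Mt_1).
\]
For $p\ge2$, the Marcinkiewicz--Zygmund inequality says that the average of $r$ independent copies of a centered variable $V$ has $p$-norm $O_p(r^{-1/2}\|V\|_p)$. Together with Lemma~\ref{l:window} and $|\EE D_1|\le4/t_1$, it gives $\|D_1\|_p=O_p(t_1^{-1/2})$. Thus
\[
\|I_1D_1/q_1\|_p=q_1^{-(p-1)/p}\|D_1\|_p=O_p(1).
\]
The closing term has $p$-norm $O_p(Mt_1(3/4)^{t_1/p})=O_p(1)$. The expected cost is $O(t_0+q_1t_1)=O_p(n^\alpha)$. Averaging $O_p(1)$ independent copies reduces the error to $1$. \qed

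\subsection{Proof of Theorem~\ref{t:opt}: The Hard Instances}

\paragraph{Reduction to $\tau=2$.}
Let $c=\max\{1,\lfloor\tau/32\rfloor\}$, so that $c\ge\tau/64$. We convert an algorithm for $\cC(n,\tau)$ with expected cost $B$ into one for $\cC(n,2)$ with expected cost at most $4B/c$. There is nothing to prove if $c=1$.

Given an instance of $\cC(n,2)$, draw independent uniform indices $\gamma(x,u)\in\{1,\ldots,c\}$. Define a new update rule with seeds $(u,i)$, $1\le i\le c$. It returns $\phi(x,u)$ if $i=\gamma(x,u)$, and returns $x$ otherwise. Its transition matrix is $(1-1/c)\mathrm{Id}+P/c$. By Chebyshev's inequality, $32c$ of its steps contain fewer than six $P$-moves with probability at most $32/27^2<1/8$. Since $d(6)\le1/8$ for $P$, the new instance lies in $\cC(n,\tau)$.

Simulate the algorithm on the new instance, evaluating $\phi(x,u)$ only when it hits $\gamma(x,u)$. A new try after $j$ misses at $(x,u)$ hits with probability $1/(c-j)$, which is at most $2/c$ for $j\le c/2$. At most $2\xi/c$ pairs have more than $c/2$ misses. The expected number of pairs hit is thus at most $4B/c$. The simulation preserves persistence, symmetry, and the bias and moment bounds.

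From now on, fix an algorithm such that every symmetric instance of $\cC(n,2)$ has
\begin{equation}\label{e:assume}
\EE\xi\le B,\qquad|\EE Y-\pi f|\le2^{-n},\qquad\|Y-\pi f\|_p\le1,
\end{equation}
where $p\ge2$.

\paragraph{Scales.}
Each part of the proof chooses integers $T_1,\ldots,T_L$, unrelated to the schedule of the upper bounds. Put $\delta_k=T_k^{-5T_k}$ and $R_k=\delta_k^{-4}$. Every choice will satisfy
\begin{equation}\label{e:scales}
T_1\to\infty,\qquad B\le T_1,\qquad T_{k+1}\ge2T_k,\qquad R_L^{100}\le M=2^n .
\end{equation}
All asymptotic statements are for $n\to\infty$ and are uniform in the remaining parameters.

\paragraph{A reversible kernel on latent features.}
Scale $k$ has $T=T_k$ coordinates, with parameters $\lambda_j=j/T^5$ for $1\le j\le T$. Each coordinate lies in $[-T,T]$. Its stationary law $\nu_T$ is the standard Gaussian conditioned on this interval. For $\lambda=\lambda_j$, let
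\[
g(z,z')=\frac1{\sqrt{1-\lambda^2}}\exp\left(\frac{2\lambda zz'-\lambda^2(z^2+z'^2)}{2(1-\lambda^2)}\right).
\]
This is the density of $\mathcal N(\lambda z,1-\lambda^2)$ with respect to $\mathcal N(0,1)$. Define
\[
r(z)=\int g(z,z')\,\nu_T(dz'),\qquad
\tilde g(z,z')=g(z,z')-r(z)-r(z')+\int r\,d\nu_T+1 .
\]
Then $\tilde g$ is symmetric and $\int\tilde g(z,\cdot)\,d\nu_T=1$. Since $\lambda\le T^{-4}$, both $g$ and $\tilde g$ equal $1+O(T^{-2})$ on $[-T,T]^2$.

For $|z|\le T$, each of $\mathcal N(0,1)$ and $\mathcal N(\lambda z,1-\lambda^2)$ has mass at most $2e^{-T^2/8}$ outside $[-T,T]$. Hence $r(z)=1+O(e^{-T^2/8})$, and
\begin{equation}\label{e:gauss}
\big\|\tilde g(z,\cdot)\nu_T-\mathcal N(\lambda z,1-\lambda^2)\big\|_{\mathrm{TV}}=O(e^{-T^2/8}).
\end{equation}

A \emph{feature vector} $w=(w_{kj})$ lists the coordinates of all scales. Let $\nu$ be the product of their stationary laws, and let $\kappa(w,w')$ be the product of their kernels $\tilde g$. Then $\kappa$ is symmetric, $\int\kappa(w,\cdot)\,d\nu=1$, and $\kappa=1+O(\sum_kT_k^{-1})=1+o(1)$.

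For $\theta\in[1/3,2/3]$, define the success probability
\[
\psi_\theta(w)=\theta+\sum_kT_k^{-3}\sum_jw_{kj}=\theta+o(1).
\]
Its mean under $\nu$ is exactly $\theta$. For $b\in\{0,1\}^L$, define the starting features $w^b$ by
\[
w^b_{kj}=-b_k\,\delta_kT_k^3\,\ell_{kj},\qquad\ell_{kj}=\prod_{i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i},
\]
using the $\lambda_i$ of scale $k$. Since $|\ell_{kj}|\le T_k^{5(T_k-1)}$, we have $|w^b_{kj}|\le1$.

\paragraph{Finite instances.}
Let $\rho=M^{-1/8}$ and $\Delta=\lceil(1+\rho)\rho M\rceil$. The random instance $\cF(\theta,b)$ has $\Omega=\{0,1\}^n$ and $x_0=0^n$. Give $x_0$ the features $w^b$, and give every other state $x$ independent features $w_x\sim\nu$. Given the features, independently draw $f(x)\sim\mathrm{Bernoulli}(\psi_\theta(w_x))$ for each state, and join each pair $x\ne y$ with probability $\rho\,\kappa(w_x,w_y)$. Call the outcome \emph{good} if:
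\begin{enumerate}
\item[(i)] every degree is at most $\Delta$;
\item[(ii)] every two states have at least $3\Delta^2/(4M)$ common neighbors;
\item[(iii)] the average of $f$ is within $\rho$ of $\theta$.
\end{enumerate}
If the outcome is not good, replace it by a fixed graph satisfying (i) and (ii), with $f\equiv\theta$. The next proof shows that such graphs exist.

There are $\Delta$ seeds. Independently at each $x$, assign the neighbors of $x$ to distinct uniformly random seeds, and let the remaining seeds return $x$. Then $P(x,y)=1/\Delta$ on edges, so $P$ is symmetric. By (ii), every entry of $P^2$ is at least $3/(4M)$. The instance therefore always lies in $\cC(n,2)$, and $|\pi f-\theta|\le\rho$.

\paragraph{Tree experiments.}
In the experiment $\cT(\theta,b)$, the root $x_0$ has features $w^b$. Each new query $(x,u)$ creates a child of $x$, with a uniformly random unused label and with features drawn from $\kappa(w_x,\cdot)\nu$. Every vertex gets a value $f(x)\sim\mathrm{Bernoulli}(\psi_\theta(w_x))$, independently given the features. The free queries report $\pi(x)=1/M$. They report $P(x,y)=1/\Delta$ on tree edges and $0$ on other pairs.

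A \emph{transcript} records the algorithm's coins, queries and answers. It does not contain the features.

\begin{lemma}[Finite instances look like trees]\label{l:tree}
The transcripts of the first $R_L$ steps under $\cF(\theta,b)$ and $\cT(\theta,b)$ are within total variation distance $O(R_L^{-10})$.
\end{lemma}

\begin{proof}
Write $R=R_L$. Fix a set of at most $R+1$ states containing $x_0$. Condition on their features, their $f$-values and the graph they induce, before any replacement. We claim that the outcome is good with conditional probability at least $1-\rho$.

Given $w_x$, the edges from $x$ to the other unconditioned states are independent $\mathrm{Bernoulli}(\rho)$ variables. Given all features, each unconditioned third state is a common neighbor of $x$ and $y$ independently, with probability $(1+o(1))\rho^2$. The unconditioned $f$-values are independent $\mathrm{Bernoulli}(\theta)$ variables. Since $R=o(\rho^2M)$, a failure of (i), (ii) or (iii) requires one of these sums to deviate from its mean by $\Omega(\rho^2M)$. Hoeffding's inequality and a union bound give failure probability $O(M^2)e^{-\Omega(\sqrt M)}\le\rho$. This proves the claim.

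Now fix the coins and a tree transcript with $m\le R$ nonroot vertices. Consider the product of $\kappa$ over its edges and of the probabilities of its $f$-values. Let $Q$ be the integral of this product against $\nu^m$. The transcript has probability $Q/\prod_{i=1}^m(M-i)$ under $\cT(\theta,b)$.

The same transcript occurs under $\cF(\theta,b)$ if its states induce exactly this tree and have these $f$-values, the outcome is good, and the queried seeds point to the specified children. The last event has conditional probability at least $\Delta^{-m}$. The transcript therefore has probability at least
\[
Q\,\rho^m(1-2\rho)^{(R+1)^2}(1-\rho)\,\Delta^{-m}.
\]
Since $\rho(M-i)/\Delta=1-O(\rho)$ for $i\le R$, this is at least $1-O(R^2\rho)$ times its probability under $\cT(\theta,b)$. The total variation distance is thus $O(R^2\rho)$, and $\rho\le R^{-12}$.
\end{proof}

The next lemma is the key step. The starting features at scale $k$ act as a deterministic offset, and this offset stays exactly constant for $T_k$ steps.

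\begin{lemma}[Delayed decay]\label{l:delay}
For each $k$ there is a function $s_k:\{0,1,\ldots\}\to[0,1]$ with
\[
s_k(t)=1\quad(t<T_k),\qquad\sum_{t\ge T_k}s_k(t)\le1,
\]
such that the following holds. For $b_k=0$, let $\cT^k(\theta,b)$ be the experiment $\cT(\theta,b)$ with the success probability at every depth $t$ lowered by $\delta_ks_k(t)$. Let $e_k$ be the $k$-th unit vector. Then the transcripts of the first $R_k$ steps under $\cT(\theta,b+e_k)$ and $\cT^k(\theta,b)$ are within total variation distance $O(R_k^{-10})$.
\end{lemma}

\begin{proof}
Write $T=T_k$. Let $G_1,\ldots,G_T$ be independent positive integers with $\PP(G_j>t)=\lambda_j^t$, and put $s_k(t)=\PP(\sum_jG_j>t)$. This equals $1$ for $t<T$, and
\[
\sum_{t\ge T}s_k(t)=\sum_j(\EE G_j-1)=\sum_j\frac{\lambda_j}{1-\lambda_j}\le1 .
\]
Partial fractions give
\[
\sum_{t\ge0}(1-s_k(t))z^t=\frac1{1-z}\prod_j\frac{(1-\lambda_j)z}{1-\lambda_jz}
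=\frac1{1-z}-\sum_j\frac{\ell_{kj}}{1-\lambda_jz}.
\]
Hence $s_k(t)=\sum_j\ell_{kj}\lambda_j^t$ for every $t\ge0$.

In both experiments, replace the transitions of the scale-$k$ coordinates by
\[
z'=\lambda_jz+\sqrt{1-\lambda_j^2}\;\mathcal N(0,1),
\]
and clip the final success probabilities to $[0,1]$. Couple each experiment with its modification step by step. As long as their features agree, these features lie in the original intervals and no clipping occurs. By eq.~\eqref{e:gauss}, the coupling fails within $R_k$ steps with probability $O(TR_ke^{-T^2/8})$. This is $O(R_k^{-10})$, because $R_k=T^{20T}$.

Now drive the two modified experiments with the same randomness. The new transitions are linear, so changing $b_k$ from $0$ to $1$ changes coordinate $(k,j)$ at depth $t$ by $-\delta_kT^3\ell_{kj}\lambda_j^t$. It therefore changes $\psi_\theta$ by exactly $-\delta_ks_k(t)$. The two modified experiments have identical transcripts.
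\end{proof}

\paragraph{Truncated outputs.}
All success probabilities in $\cT$ and $\cT^k$ lie in $[1/4,3/4]$. Under $\cF(\theta,b)$, eq.~\eqref{e:assume} gives $\|Y-\frac12\|_p\le2$ and $\EE Y=\theta+O(\rho)$. Define
\[
Y_k=(Y-\tfrac12)\,\one\{\xi<R_k,\ |Y-\tfrac12|\le R_k\}.
\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\EE|Y-\tfrac12-Y_k|\le2\sqrt{B/R_k}+4/R_k=o(\delta_k).
\]

Lemmas~\ref{l:tree} and~\ref{l:delay} give a \emph{transfer rule}. Take any statistic of the first $R_k$ steps that is bounded by $R_k^2$. Its mean changes by $O(R_k^{-8})$ when $\cF(\theta,b)$ is replaced by $\cT(\theta,b)$, or when $\cF(\theta,b+e_k)$ is replaced by $\cT^k(\theta,b)$. In particular,
\begin{equation}\label{e:mean}
\EE Y_k=\theta-\tfrac12+o(\delta_k)\qquad\text{under both }\cT(\theta,b)\text{ and }\cT^k(\theta,b).
\end{equation}

\subsection{Proof of Theorem~\ref{t:opt}: Lower Bounds (a) and (c)}
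Let $\theta_b=\frac12+\sum_kb_k\delta_k$. Let $\xi_k$ count the steps made whose index lies in $[T_k,R_k)$. With expectations under $\cF(\theta_b,b)$, define
\[
V_k(b)=\EE\big[Y_k^2\,\one\{\xi\ge T_k\}\big],\qquad C_k(b)=\EE\xi_k .
\]
We claim that each scale has a price in variance or in steps. Whenever $b_k=0$,
\begin{equation}\label{e:price}
\big(V_k(b)+V_k(b+e_k)\big)\,C_k(b)\ge\tfrac1{16}.
\end{equation}

Let $Q_-$ and $Q_+$ be the transcript laws under $\cT(\theta_b,b)$ and $\cT^k(\theta_b+\delta_k,b)$, cut after $R_k-1$ steps. The two experiments generate features in the same way. Their success probabilities at depth $t$ differ by $\delta_k(1-s_k(t))$. This is at most $\delta_k$, and it is zero for $t<T_k$.

Step $i$ creates a vertex of depth at most $i$. Hence $Q_-$ and $Q_+$ agree on $\{\xi<T_k\}$. For $x,y\in[1/4,3/4]$, the relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(y)$ is at most $6(x-y)^2$. Adding the features to the transcript can only increase relative entropy, so the chain rule gives
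\[
\KL(Q_-\Vert Q_+)\le6\delta_k^2\,\EE_-\xi_k .
\]

Put $\bar Y=Y_k\one\{\xi\ge T_k\}$. By eq.~\eqref{e:mean} and the agreement on $\{\xi<T_k\}$,
\[
(1+o(1))\delta_k=\EE_+\bar Y-\EE_-\bar Y
=\int\bar Y\big(\sqrt{dQ_+}+\sqrt{dQ_-}\big)\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big).
\]
Apply Cauchy--Schwarz and the inequality $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2\le\KL(Q_-\Vert Q_+)$. After cancelling $\delta_k^2$,
\[
1-o(1)\le12\big(\EE_+\bar Y^2+\EE_-\bar Y^2\big)\,\EE_-\xi_k .
\]
By the transfer rule, passing to the finite instances changes the right side by $o(1)$. This proves eq.~\eqref{e:price}.

\paragraph{Part (a).}
We may assume $B\le(\log^*n)^2$. Take $T_1=(\log^*n)^2$ and $T_{k+1}=R_k$, and let $L$ be maximal subject to eq.~\eqref{e:scales}. Since $T_{k+1}\le2^{2^{T_k}}$, we have $L\ge(\frac12-o(1))\log^*n$. The intervals $[T_k,R_k)$ are disjoint. Thus, for every $b$,
\[
\sum_kV_k(b)\le4,\qquad\sum_kC_k(b)\le B .
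\]
For $a>0$ and $b_k=0$, eq.~\eqref{e:price} and the inequality of arithmetic and geometric means give
\[
a\big(V_k(b)+V_k(b+e_k)\big)+a^{-1}\big(C_k(b)+C_k(b+e_k)\big)\ge\tfrac12 .
\]
The average of $aV_k(b)+C_k(b)/a$ over all $b\in\{0,1\}^L$ is therefore at least $1/4$. Summing over $k$ yields $4a+B/a\ge L/4$. Taking $a=L/32$ gives $B\ge L^2/256$.

\paragraph{Part (c).}
Take $L=1$ and $T_1=\lfloor n/(2000\log_2n)\rfloor$. If $B>T_1$ we are done. Otherwise eq.~\eqref{e:scales} holds. The H\"older and Markov inequalities give $V_1(b)\le4(B/T_1)^{1-2/p}$, including for $p=\infty$. By eq.~\eqref{e:price},
\[
8B\,(B/T_1)^{1-2/p}\ge\tfrac1{16},
\]
so $B=\Omega(T_1^\alpha)$. \qed

\subsection{Proof of Theorem~\ref{t:opt}: Lower Bound (b)}
Suppose the algorithm is persistent. We may assume $B\le\log^2n$. Let $T_1$ be a power of two in $[n^{1/4},2n^{1/4}]$, and take $T_k=2^{k-1}T_1$ and $L=\lfloor\frac14\log_2n\rfloor$. Then eq.~\eqref{e:scales} holds and $B/T_1\to0$.

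In a tree experiment a persistent algorithm explores a single path, which we generate in advance to depth $R_L$. Under $\cT(\theta,0)$, let $f_t$ and $\psi_t$ be the value and the success probability at depth $t$. Define
\[
\zeta_t=\frac{f_t-\psi_t}{\psi_t(1-\psi_t)},\qquad H_T=\sum_{t<T}\zeta_t .
\]
Given the features, the $\zeta_t$ are independent, centered, and bounded by $4$ in absolute value.

\paragraph{Late outputs must cancel early observations.}
Fix $k$, and write $T=T_k$, $\delta=\delta_k$ and $\bar Y=Y_k\one\{\xi\ge T\}$. Under $\cT(\theta,0)$, the transfer rule gives
\[
\EE|\bar Y|\le2\sqrt{B/T}+o(1)=o(1).
\]
Let $F(\theta)$ be the mean of $Y_k\one\{\xi<T\}$ under $\cT(\theta,0)$. By eq.~\eqref{e:mean}, $F(\theta)=\theta-\frac12+o(1)$.

At depths below $T$, the experiment $\cT^k(\theta,0)$ coincides with $\cT(\theta-\delta,0)$. Subtracting the two cases of eq.~\eqref{e:mean} therefore gives
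\begin{equation}\label{e:cancel}
\EE_{\cT^k(\theta,0)}\bar Y-\EE_{\cT(\theta,0)}\bar Y=F(\theta)-F(\theta-\delta)+o(\delta).
\end{equation}
Let $\theta$ be uniform on $[0.4,0.6]$. The right side has average
\[
5\int_{0.6-\delta}^{0.6}F-5\int_{0.4-\delta}^{0.4}F+o(\delta)=(1+o(1))\delta .
\]
The left side of eq.~\eqref{e:cancel} equals $\EE_{\cT(\theta,0)}[\bar Y(\Lambda-1)]$, where the likelihood ratio given the features is
\[
\Lambda=\prod_{t<R_k}\big(1-\delta s_k(t)\zeta_t\big)=1-\delta\big(H_T+O(1)\big).
\]
The last equality uses $\sum_{t\ge T}s_k(t)\le1$ and $\delta T^2\le1$.

From here on, $\EE$ refers to $\cT(\theta,0)$ with this random $\theta$. Since $\EE|\bar Y|=o(1)$, we have shown that
\[
\EE\big[|Y_k|\,\one\{\xi\ge T_k\}\,|H_{T_k}|\big]\ge1-o(1).
\]
Let $\xi'=\min\{\xi,R_L\}$ and $\Gamma=\sum_k\one\{\xi'\ge T_k\}|H_{T_k}|$. Summing over $k$ and using $|Y_k|\le|Y_L|$ gives
\begin{equation}\label{e:gamma}
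\EE\big[|Y_L|\,\Gamma\big]\ge L/2 .
\end{equation}

\paragraph{The total cancellation is limited by the cost.}
We show that $\EE\Gamma^2=O(\EE\xi')$. Put $\eta_0=H_1$, and $\eta_j=H_{2^j}-H_{2^{j-1}}$ for $j\ge1$. If $\xi'=0$ then $\Gamma=0$. Otherwise let $J=\lfloor\log_2\xi'\rfloor$ and $m_j=J-j+1$. The $T_k$ are distinct powers of two, so $\Gamma\le\sum_{j\le J}m_j|\eta_j|$. By Cauchy--Schwarz and $\sum_jm_j^{-2}<2$,
\[
\Gamma^2\le2\sum_{j\le J}m_j^4\eta_j^2\le\sum_{j\le J}2^jm_j^8+\sum_{j\le J}2^{-j}\eta_j^4 .
\]
The first sum on the right is $O(2^J)=O(\xi')$.

For $j\ge1$, the event $\{\xi'\ge2^{j-1}\}$ is decided before any $f_t$ appearing in $\eta_j$ is seen. Given the features and that event, $\eta_j$ is a sum of $2^{j-1}$ independent, centered, bounded variables. Its conditional fourth moment is thus $O(4^j)$. Also $|\eta_0|\le4$. The second sum therefore has expectation
\[
O\Big(\sum_{j\ge0}2^j\,\PP(\xi'\ge2^{j-1})\Big)=O(\EE\xi').
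\]

Finally, the transfer rule gives $\EE Y_L^2\le4+o(1)$ and $\EE\xi'\le B+o(1)$. Applying Cauchy--Schwarz to eq.~\eqref{e:gamma} yields $B=\Omega(L^2)=\Omega(\log^2n)$. \qed

\begin{thebibliography}{99}\small
\bibitem{AJ} Y. Atchad\'e and P. Jacob. Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851, 2024.
\bibitem{DS} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 2023.
\bibitem{DL} R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. \emph{ICML}, 2022.
\bibitem{Fatras} K. Fatras, Y. Zine, R. Flamary, R. Gribonval and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. \emph{AISTATS}, 2020.
\bibitem{GR} P. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. \emph{Journal of Applied Probability}, 2014.
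\bibitem{GLMP} A. G\"obel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
\bibitem{Hinton} G. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 2002.
\bibitem{JOA} P. Jacob, J. O'Leary and Y. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{Journal of the Royal Statistical Society B}, 2020.
\bibitem{KR} V. S. A. Kumar and H. Ramesh. Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures \& Algorithms}, 2001.
\bibitem{LP} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{LS} L. Lov\'asz and B. Szegedy. Limits of dense graph sequences. \emph{Journal of Combinatorial Theory B}, 2006.
\bibitem{McLeish} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 2011.
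\bibitem{PW} J. Propp and D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. \emph{Journal of Algorithms}, 1998.
\bibitem{Qiu} Y. Qiu, L. Zhang and X. Wang. Unbiased contrastive divergence algorithm for training energy-based latent variable models. \emph{ICLR}, 2020.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem{SKR} P. Savarese, M. Kakodkar and B. Ribeiro. From Monte Carlo to Las Vegas: improving restricted Boltzmann machine training through stopping sets. \emph{AAAI}, 2018. arXiv:1711.08442.
\bibitem{Taniguchi} S. Taniguchi, M. Suzuki, Y. Iwasawa and Y. Matsuo. End-to-end training of deep Boltzmann machines by unbiased contrastive divergence with local mode initialization. arXiv:2305.19684, 2023.
\bibitem{Tieleman} T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. \emph{ICML}, 2008.
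\bibitem{Yu} B. Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
\bibitem{Contractive} \emph{Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity}. arXiv:2612.07272.
\bibitem{Retained} \emph{Sample-only coupling with a retained draw}. arXiv:2612.50499.
\end{thebibliography}

\end{document}
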